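\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate, 1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\range}[1]{\mathrm{Range}(#1)}
\newcommand{\nullspace}[1]{\mathrm{Null}(#1)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tran}{{\mathsf{T}}}
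\newcommand{\rev}{\tau^{\mathrm{rev}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\boldeta}{\boldsymbol{\eta}}

\title{A short proof of the error dynamics of random reshuffling\\ for least squares regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lok, Sonthalia, and Rebrova found an exact formula for the mean iterate of mini-batch gradient descent with random reshuffling on a least squares problem, in terms of modified features $\tX$ and their cross-covariance $\bZ$ with the original features $\bX$. We give a short, self-contained proof of their theorem under the same hypotheses. If an epoch is run in reverse order and measured from its own starting point, then its mean displacement is seen directly to be a multiple of $\tX^{\tran}$ applied to the residual. The theorem follows by subtracting a fixed point, and no non-commutative polynomial has to be expanded. We also show that the range condition in the theorem holds for all but finitely many step sizes, and for every step size at which each mini-batch is stable on its own.
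\end{abstract}

\section{Introduction}

Gradient methods for large datasets usually process one \emph{mini-batch} at a time. Under \emph{random reshuffling}, every mini-batch is used once per epoch, in a fresh random order. The steps within an epoch are then dependent, so even for least squares regression the mean trajectory cannot be computed by averaging each step separately.

Lok, Sonthalia, and Rebrova~\cite{LSR25} determined this trajectory exactly. Their main theorem says that it has the same form as the full-batch trajectory, with the sample covariance $\bW = \frac1n \bX^{\tran}\bX$ replaced by a cross-covariance $\bZ = \frac1n \tX^{\tran}\bX$. Their proof measures the iterates from the true parameter. This produces a signal term and a noise term, which are related to $\tX$ by separate arguments about permutations and matrix products.

In this paper, we measure the iterates from the start of the current epoch. Signal and noise then enter through a single vector, the residual, and the matrix that multiplies it can be read off from the definition of $\tX$.

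\paragraph{Contributions.}
The paper contains a new proof and two complements to it.
\begin{itemize}[leftmargin=*]
    \item \textbf{A short proof of the error dynamics.}
    We prove \cite[Theorem~3.3]{LSR25}, restated as Theorem~\ref{thm:main}, for arbitrary data, number of mini-batches, and step size.\footnote{Numbered references to \cite{LSR25} follow the arXiv version.} The proof rests on one identity for a single epoch (Lemma~\ref{lem:epoch}), which also gives the symmetry of $\bZ$. The entire argument is in Appendix~\ref{app:main} and uses only elementary linear algebra.

    \item \textbf{The range condition.}
    The theorem assumes that $\range{\tX^{\tran}} \subseteq \range{\bZ}$, which was expected to hold generically in \cite[Appendix~B.1.3]{LSR25}. We confirm this, and give an explicit step size condition that implies both this inclusion and convergence for any number of mini-batches (Proposition~\ref{prop:range}).

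    \item \textbf{The generalization error.}
    We derive the risk of the mean iterate (Corollary~\ref{cor:risk}), including a cross term that is missing from \cite[Theorem~3.9]{LSR25} (Remark~\ref{rmk:cross}).
\end{itemize}

\subsection{Related works}

\paragraph{Random reshuffling.}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original one, with which we compare in Section~\ref{sec:comparison}. Unrolling an epoch around its starting point is an existing technique. Ahn, Yun, and Sra~\cite[Appendix~A.2]{AYS20} do this for general smooth losses, in order to bound the distance between an epoch and a full gradient step, and the first equality in~\eqref{eq:unroll} is the quadratic case of their expansion. Our observation is that this expansion, taken in the reverse order, averages exactly to the definition of $\tX^{\tran}$.

\paragraph{Reversing the order.}
Transposing a product of symmetric matrices reverses its factors, so the average of such a product over all orders is symmetric. This standard symmetrization appears in the analysis of randomly permuted ADMM and coordinate descent by Sun, Luo, and Ye~\cite{SLY20}. Nguyen, Phan, and Kalagnanam~\cite{NPK26} average an epoch with its reverse to remove the dependence on the order from the second-order term in the step size. For us, reversal is only a change of variables in an expectation.

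\paragraph{Kaczmarz methods.}
The representation of a sweep through a linear system as one preconditioned step goes back at least to Tanabe~\cite{Tan71}; see Elfving and Nikazad~\cite{EN09} for block methods. The contraction argument in Proposition~\ref{prop:range}(iii) is also classical in that literature, and is used for the reshuffled Kaczmarz method by Han and Xie~\cite[Lemma~3.1]{HX24}. None of our proofs relies on a result from the works cited here.

\section{Model}

We work in the setting of~\cite{LSR25}. Let $\bX \in \reals^{n \times p}$ and $\by = \bX\bbeta_* + \boldeta$, with true parameter $\bbeta_* \in \reals^p$ and noise $\boldeta \in \reals^n$. Until Section~\ref{sec:generalization}, these are arbitrary and fixed. The rows of $\bX$ are split into $B \geq 1$ mini-batches $\bX_1, \dots, \bX_B$ of size $n/B$, and a subscript $b$ on a vector in $\reals^n$ selects the corresponding block. For a step size $\alpha \geq 0$, put
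\[
    c := \frac{B\alpha}{n}, \qquad
    \bW_b := \frac{B}{n}\bX_b^{\tran}\bX_b, \qquad
    \bA_b := \bI - \alpha\bW_b = \bI - c\,\bX_b^{\tran}\bX_b .
\]
A gradient step on the loss $\frac{B}{2n}\norm{\by_b - \bX_b\bbeta}_2^2$ is the affine map
\begin{equation} \label{eq:step}
    G_b(\bbeta) := \bbeta + c\,\bX_b^{\tran}(\by_b - \bX_b\bbeta),
\end{equation}
whose linear part is the symmetric matrix $\bA_b$. An \emph{epoch} in the order $\tau = (\tau(1), \dots, \tau(B))$ is the map $T_\tau := G_{\tau(B)} \circ \dots \circ G_{\tau(1)}$. Starting from $\bbeta_0 \in \reals^p$, random reshuffling computes $\bbeta_k := T_{\tau_k}(\bbeta_{k-1})$, where $\tau_1, \tau_2, \dots$ are independent uniform permutations of $\{1, \dots, B\}$. The \emph{mean iterate} is $\bar{\bbeta}_k := \E[\bbeta_k]$, with the expectation taken over the permutations only.

We write $\E_\tau$ for the average over one uniform permutation, $(\cdot)^{\dagger}$ for the Moore--Penrose pseudoinverse, and $\norm{\cdot}$ for the spectral norm.

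\paragraph{Outline.}
Section~\ref{sec:analysis} introduces the modified features and states the one-epoch identity. Sections~\ref{sec:training} and~\ref{sec:generalization} treat the training and generalization errors. The proof of the main theorem is in Appendix~\ref{app:main}, and the complements are proved in Appendix~\ref{app:complements}.

\section{Analysis of random reshuffling through a reversed epoch} \label{sec:analysis}

If mini-batch $b$ has position $j$ in the order $\tau$, let
\begin{equation} \label{eq:Q}
    \bQ_b(\tau) := \bA_{\tau(j-1)} \cdots \bA_{\tau(1)}
\end{equation}
be the product over its predecessors, which is $\bI$ when $j = 1$. Following~\cite{LSR25}, define the \emph{modified mini-batches} and the \emph{sample cross-covariance matrix} by
\begin{equation} \label{eq:features}
    \tX_b := \bX_b\,\E_\tau[\bQ_b(\tau)], \qquad \bZ := \frac1n \tX^{\tran}\bX,
\end{equation}
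where $\tX \in \reals^{n \times p}$ has row blocks $\tX_1, \dots, \tX_B$. (The matrix $\E_\tau[\bQ_b(\tau)]$ is called $\Pi_b$ there.) The next lemma says that the average epoch is a full-batch step of size $B\alpha$ in which $\tX^{\tran}$ takes the place of $\bX^{\tran}$.

\begin{lemma} \label{lem:epoch}
For every $\bbeta \in \reals^p$,
\begin{equation} \label{eq:epoch}
    \E_\tau[T_\tau(\bbeta)] = \bbeta + c\,\tX^{\tran}(\by - \bX\bbeta).
\end{equation}
Consequently,
\begin{equation} \label{eq:linear}
    \E_\tau[\bA_{\tau(B)} \cdots \bA_{\tau(1)}] = \bI - B\alpha\bZ,
\end{equation}
and $\bZ$ is symmetric.
\end{lemma}

The proof is in Appendix~\ref{app:epoch}. The idea is that the contribution of a mini-batch to an epoch gets multiplied by the factors that come \emph{after} it, whereas $\tX_b$ involves the factors that come \emph{before} it. Reversing the order exchanges the two and supplies the transpose at the same time.

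\begin{example}[Two mini-batches] \label{eg:two}
Let $B = 2$ and $\br = \by - \bX\bbeta$. The two possible epochs move $\bbeta$ by
\[
    c\,(\bA_2\bX_1^{\tran}\br_1 + \bX_2^{\tran}\br_2)
    \qquad \text{and} \qquad
    c\,(\bX_1^{\tran}\br_1 + \bA_1\bX_2^{\tran}\br_2).
\]
Their average is $c\,\tX^{\tran}\br$, since $\tX_1 = \frac12\bX_1(\bI + \bA_2)$ and $\tX_2 = \frac12\bX_2(\bI + \bA_1)$.
\end{example}

\subsection{Training error dynamics} \label{sec:training}

Iterating~\eqref{eq:epoch} gives the main theorem.

\begin{theorem}[{\cite[Theorem~3.3]{LSR25}}] \label{thm:main}
Let $B \geq 1$, $\alpha \geq 0$, and $\bbeta_0 \in \reals^p$, and suppose that $\range{\tX^{\tran}} \subseteq \range{\tX^{\tran}\bX}$. For every $k \geq 0$,
\begin{equation} \label{eq:main}
    \bar{\bbeta}_k - \bbeta_*
    = (\bI - B\alpha\bZ)^k(\bbeta_0 - \bbeta_*)
    + \frac1n\left[\bI - (\bI - B\alpha\bZ)^k\right]\bZ^{\dagger}\tX^{\tran}\boldeta .
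\end{equation}
The matrix $\bP_{\bZ} := \bZ^{\dagger}\bZ$ projects orthogonally onto the row space of $\bZ$, which is also its column space, and $\bP_{\bZ,0} := \bI - \bP_{\bZ}$ projects orthogonally onto its nullspace. In terms of these projectors,
\begin{equation} \label{eq:split}
    (\bI - B\alpha\bZ)^k(\bbeta_0 - \bbeta_*)
    = \bP_{\bZ,0}(\bbeta_0 - \bbeta_*) + (\bI - B\alpha\bZ)^k\bP_{\bZ}(\bbeta_0 - \bbeta_*).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. The range condition gives the affine map~\eqref{eq:epoch} a fixed point, and each epoch multiplies the deviation of the mean iterate from that point by $\bI - B\alpha\bZ$.

\subsubsection{Comparison with the original proof} \label{sec:comparison}

Both proofs unroll one epoch and take an expectation. The proof in~\cite{LSR25} has four further ingredients.
\begin{itemize}[leftmargin=*]
    \item \emph{An identity that links the signal term to $\bZ$} (equation~(B.7) there), proved by expanding products and described as the main technical part. Our proof has no corresponding step: the coefficients $\tX^{\tran}\bX$ and $\tX^{\tran}$ of the signal and the noise appear together in~\eqref{eq:epoch}. The identity is equivalent to~\eqref{eq:linear}, which we obtain as a by-product and do not use for~\eqref{eq:main} or~\eqref{eq:split}.

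    \item \emph{A proof that $\bZ$ is symmetric} (Appendix~B.1.1 there), which matches the coefficients of words in $\bW_1, \dots, \bW_B$ by cyclically shifting sub-permutations. Here it suffices to transpose~\eqref{eq:linear}.

    \item \emph{A second expression for $\Pi_b$} (equation~(B.2) there), which is combined with the symmetry of $\Pi_b$ to identify the noise term. A single reversal replaces both facts, and we use only the definition of $\Pi_b$.

    \item \emph{A lemma on matrix geometric series with a pseudoinverse} (Lemma~B.1 there). After the fixed point is subtracted, there is no series to sum.
\end{itemize}

\subsubsection{On the range condition}

The hypothesis of Theorem~\ref{thm:main} is rarely a restriction, whatever the shape or rank of $\bX$.

\begin{proposition} \label{prop:range}
Fix $\bX$ and its partition into mini-batches.
\begin{enumerate}
    \item For every $\alpha \geq 0$, we have $\range{\bZ} \subseteq \range{\tX^{\tran}} \subseteq \range{\bX^{\tran}}$.
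    \item The three spaces coincide for all but at most $(B-1)\rank(\bX)$ values of $\alpha$.
    \item If $\alpha > 0$ and $\alpha\max_b\norm{\bW_b} < 2$, then the three spaces coincide, $\norm{(\bI - B\alpha\bZ)\bP_{\bZ}} < 1$, and
    \[
        \lim_{k \to \infty}\bar{\bbeta}_k = \bP_{\bZ,0}\bbeta_0 + (\tX^{\tran}\bX)^{\dagger}\tX^{\tran}\by .
    \]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:range}. Part~(i) is the second assertion of \cite[Lemma~3.1]{LSR25}. Since the $\bW_b$ are positive semidefinite and sum to $B\bW$, part~(iii) applies whenever $0 < B\alpha\norm{\bW} < 2$, which is the convergence condition for full-batch gradient descent with step size $B\alpha$. This extends \cite[Proposition~3.8]{LSR25} from $B = 2$ to every $B$.

\begin{remark}[Exceptional step sizes]
Let $n = B = 2$, $p = 1$, $\bX = (1, t)^{\tran}$ with $t > 1$, and $\alpha = 1 + t^{-2}$. Example~\ref{eg:two} gives $\tX = \frac{t^2-1}{2t}(-t, 1)^{\tran}$. Thus $\tX \neq \bzero$ and $\bZ = 0$, so the range condition fails. Here $\alpha\max_b\norm{\bW_b} = 1 + t^2$, and letting $t \downarrow 1$ shows that the constant $2$ in part~(iii) cannot be increased.
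\end{remark}

\subsection{Generalization error dynamics} \label{sec:generalization}

Now let the noise be random, with $\E[\boldeta \mid \bX] = \bzero$ and $\E[\boldeta\boldeta^{\tran} \mid \bX] = \sigma^2\bI$. Let $\Sigma := \E[\bx\bx^{\tran}]$ for a fresh feature vector $\bx$. The \emph{generalization error} of an estimator $\bbeta$ is
\[
    R_{\bX}(\bbeta) := \E\left[(\bbeta - \bbeta_*)^{\tran}\Sigma(\bbeta - \bbeta_*) \mid \bX\right].
\]

\begin{corollary} \label{cor:risk}
Under the hypotheses of Theorem~\ref{thm:main}, write $\be_0 := \bbeta_0 - \bbeta_*$ and $\bM := \bI - B\alpha\bZ$. For every $k \geq 0$,
\begin{equation} \label{eq:risk}
    R_{\bX}(\bar{\bbeta}_k)
    = \be_0^{\tran}\bM^k\Sigma\bM^k\be_0
    + \frac{\sigma^2}{n}\Tr\left((\bI - \bM^k)\Sigma(\bI - \bM^k)\bZ^{\dagger}\Big(\frac1n\tX^{\tran}\tX\Big)\bZ^{\dagger}\right).
\end{equation}
\end{corollary}

This is the usual bias--variance calculation, as in~\cite{LSR25}; see Appendix~\ref{app:risk}.

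\begin{remark}[A cross term in the bias] \label{rmk:cross}
By~\eqref{eq:split}, the first term of~\eqref{eq:risk} equals
\[
    \be_0^{\tran}\bP_{\bZ,0}\Sigma\bP_{\bZ,0}\be_0
    + \be_0^{\tran}\bP_{\bZ}\bM^k\Sigma\bM^k\bP_{\bZ}\be_0
    + 2\,\be_0^{\tran}\bP_{\bZ,0}\Sigma\bM^k\bP_{\bZ}\be_0 .
\]
The formula in \cite[Theorem~3.9]{LSR25} contains only the first two summands. The third vanishes when $\bP_{\bZ,0}\Sigma\bP_{\bZ} = \bzero$, for instance if $\bZ$ is invertible or $\Sigma$ is a multiple of $\bI$, but it is needed in general. To see this, let $n = B = 1$ and $p = 2$, with features uniform on $\{(1,0)^{\tran}, (1,1)^{\tran}\}$, so that $\Sigma_{12} = \frac12$. For $\bX = (1, 0)$ and $\be_0 = (1,1)^{\tran}$, we have $\bZ = \mathrm{diag}(1,0)$, and the third summand is $(1-\alpha)^k$.
\end{remark}

\section{Conclusion}

The error formula of Lok, Sonthalia, and Rebrova follows from one fact: the mean displacement over an epoch is $\frac{B\alpha}{n}\tX^{\tran}$ times the residual at the start of that epoch. The proof uses nothing about the uniform distribution except its invariance under reversal. Theorem~\ref{thm:main} therefore holds for independent orders drawn from any fixed distribution with this invariance, provided that $\tX$ is defined using the same distribution. It would be interesting to find an equally direct description of the fluctuations of $\bbeta_k$ around its mean.

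\appendix

\section*{Appendices}

\begin{itemize}
    \item Appendix~\ref{app:main} is the complete proof of the main theorem, starting from the definitions.
    \item Appendix~\ref{app:complements} proves the results on the range condition and the generalization error. The main theorem does not depend on them.
\end{itemize}

\section{Proofs for the training error dynamics} \label{app:main}

\subsection{Proof of Lemma~\ref{lem:epoch}} \label{app:epoch}

Fix $\bbeta$ and let $\br := \by - \bX\bbeta$. By~\eqref{eq:step}, for every displacement $\bd \in \reals^p$,
\[
    G_b(\bbeta + \bd) - \bbeta = \bA_b\bd + c\,\bX_b^{\tran}\br_b .
\]
Start from $\bd = \bzero$ and visit the mini-batches in the reverse order $\rev := (\tau(B), \dots, \tau(1))$. The term added by mini-batch $\tau(j)$ is then multiplied in turn by $\bA_{\tau(j-1)}, \dots, \bA_{\tau(1)}$, so
\begin{equation} \label{eq:unroll}
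    T_{\rev}(\bbeta) - \bbeta
    = c\sum_{j=1}^B \bA_{\tau(1)} \cdots \bA_{\tau(j-1)}\bX_{\tau(j)}^{\tran}\br_{\tau(j)}
    = c\sum_{b=1}^B \big(\bX_b\bQ_b(\tau)\big)^{\tran}\br_b ,
\end{equation}
where the second equality uses~\eqref{eq:Q} and $\bA_b^{\tran} = \bA_b$. If $\tau$ is uniform, then so is $\rev$. Taking expectations and using the definition~\eqref{eq:features} gives~\eqref{eq:epoch}.

Both sides of~\eqref{eq:epoch} are affine in $\bbeta$, and their linear parts are the two sides of~\eqref{eq:linear}. Transposing the left side of~\eqref{eq:linear} only replaces $\tau$ by $\rev$, so $\bZ$ is symmetric when $\alpha > 0$. When $\alpha = 0$, we have $\bZ = \frac1n\bX^{\tran}\bX$, which is also symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:theorem}

Let $\be_k := \bar{\bbeta}_k - \bbeta_*$ and $\bv := \frac1n\bZ^{\dagger}\tX^{\tran}\boldeta$. Since $\bZ\bZ^{\dagger}$ is the identity on $\range{\bZ}$, the range condition gives $\bZ\bv = \frac1n\tX^{\tran}\boldeta$. The order $\tau_k$ is independent of $\bbeta_{k-1}$ and the map~\eqref{eq:epoch} is affine, so for $k \geq 1$,
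\[
    \be_k = \be_{k-1} + c\,\tX^{\tran}(\boldeta - \bX\be_{k-1}) = \be_{k-1} - B\alpha\bZ(\be_{k-1} - \bv).
\]
Hence $\be_k - \bv = (\bI - B\alpha\bZ)^k(\be_0 - \bv)$, which is~\eqref{eq:main}.

As for any matrix, $\bZ^{\dagger}\bZ$ and $\bI - \bZ^{\dagger}\bZ$ are the orthogonal projectors onto the row space and the nullspace. The row and column spaces agree because $\bZ$ is symmetric. Finally, $\bZ\bP_{\bZ,0} = \bzero$ gives $(\bI - B\alpha\bZ)^k\bP_{\bZ,0} = \bP_{\bZ,0}$, and~\eqref{eq:split} follows. \qed

\section{Proofs of the complementary results} \label{app:complements}

\subsection{Proof of Proposition~\ref{prop:range}} \label{app:range}

Write $V := \range{\bX^{\tran}} = \nullspace{\bX}^{\perp}$. We may assume that $\bX \neq \bzero$, as the claims are trivial otherwise.

(i) The first inclusion follows from the definition of $\bZ$. If $\bX\bw = \bzero$, then every $\bA_b$ fixes $\bw$, so $\tX_b\bw = \bX_b\bw = \bzero$ for all $b$. Thus $\nullspace{\bX} \subseteq \nullspace{\tX}$, and taking orthogonal complements gives the second inclusion. In particular, $\bZ$ maps $V$ into itself, and the three spaces coincide whenever $\bZ$ is injective on $V$.

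(ii) The entries of $\bZ$ are polynomials in $\alpha$ of degree at most $B-1$. The determinant of its restriction to $V$ is therefore a polynomial of degree at most $(B-1)\dim V$. This polynomial is non-zero at $\alpha = 0$, where $\bZ = \bW$ is positive definite on $V$, so it has at most $(B-1)\rank(\bX)$ roots.

(iii) Each $\bA_b$ is symmetric with eigenvalues in $(-1, 1]$, and its fixed space is $\nullspace{\bX_b}$. It therefore strictly shortens every vector outside $\nullspace{\bX_b}$. Fix a non-zero $\bw \in V$ and an order $\tau$. Since $\bX\bw \neq \bzero$, there is a first $j$ with $\bX_{\tau(j)}\bw \neq \bzero$. In $\bA_{\tau(B)} \cdots \bA_{\tau(1)}\bw$, the first $j-1$ factors to act fix $\bw$, the next strictly shortens it, and the rest do not increase the norm. Averaging over $\tau$ and using~\eqref{eq:linear}, we obtain
\[
    \norm{(\bI - B\alpha\bZ)\bw}_2 < \norm{\bw}_2 .
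\]
Hence $\bZ$ is injective on $V$, so the three spaces coincide and $\bP_{\bZ}$ projects onto $V$. Compactness of the unit sphere of $V$ gives $\norm{(\bI - B\alpha\bZ)\bP_{\bZ}} < 1$. Thus $(\bI - B\alpha\bZ)^k$ tends to zero on the invariant subspace $V = \range{\bZ^{\dagger}}$, and Theorem~\ref{thm:main} yields
\[
    \bar{\bbeta}_k \to \bbeta_* + \bP_{\bZ,0}(\bbeta_0 - \bbeta_*) + \frac1n\bZ^{\dagger}\tX^{\tran}\boldeta
    = \bP_{\bZ,0}\bbeta_0 + \frac1n\bZ^{\dagger}\tX^{\tran}(\bX\bbeta_* + \boldeta).
\]
This is the stated limit, since $\frac1n\bZ^{\dagger} = (\tX^{\tran}\bX)^{\dagger}$. \qed

\subsection{Proof of Corollary~\ref{cor:risk}} \label{app:risk}

By~\eqref{eq:main}, $\bar{\bbeta}_k - \bbeta_* = \bM^k\be_0 + \bN\boldeta$, where $\bN := \frac1n(\bI - \bM^k)\bZ^{\dagger}\tX^{\tran}$. The matrices $\bM$ and $\bN$ do not depend on $\boldeta$, so the assumptions on the noise give
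\[
    R_{\bX}(\bar{\bbeta}_k) = (\bM^k\be_0)^{\tran}\Sigma(\bM^k\be_0) + \sigma^2\Tr(\Sigma\bN\bN^{\tran}).
\]
Since $\bM$ and $\bZ^{\dagger}$ are symmetric, cyclicity of the trace turns this into~\eqref{eq:risk}. \qed

\end{document}
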